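# How many heterogeneity curves can a machine learning first stage distort?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group average treatment effects are often estimated for many sets of heterogeneity variables from a single machine learning first stage. Zimmert and Lechner (2019) justify each curve by a coupled convergence condition. We determine how many curves can be lost when it fails. We assume bounded outcomes, overlap, Hölder smooth curves, a first stage known only through its $L_2$ errors, and joint densities of the heterogeneity variables that grow at most exponentially with their number. For any list of possibly overlapping variable sets of a fixed size, the volume of the kernel window is replaced by a combinatorial covering volume. This gives the minimax risk of the $k$th worst curve whenever it exceeds the oracle rate, up to logarithms and a constant factor in $k$. For disjoint sets we obtain the exact order when $k$ is at most the sample size and a quarter of the list. For example, take twice differentiable curves on all sets of one, two or three out of sufficiently many covariates, with equally accurate nuisance fits. If a vanishing fraction of the curves may be lost, the exponents required of the product of the first stage errors fall from $3/5, 2/3, 5/7$ to $2/5, 1/3, 2/7$. No estimator can lower them further.

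**JEL classification:** C14, C21

**Keywords:** causal machine learning, group average treatment effects, minimax lower bounds, coupled convergence

## 1 Introduction

A study of effect heterogeneity seldom reports a single curve. The propensity score and the outcome regressions are fitted once, and the resulting doubly robust scores are regressed on one small set of covariates after another. Each regression estimates a Group Average Treatment Effect (GATE).

Zimmert and Lechner (2019), henceforth ZL, analyse one such kernel regression on $\lambda$ variables with bandwidth $h$. If the first stage has $L_2$ errors $\epsilon_p$ and $\epsilon_m$, their central requirement is
$$\kappa_N:=N^{1/2}h^{-\lambda/2}\epsilon_p\epsilon_m\to0. \tag{1.1}$$
This is stronger than the condition $N^{1/2}\epsilon_p\epsilon_m\to0$ for the Average Treatment Effect (ATE) in Chernozhukov et al. (2018), and it tightens as $\lambda$ grows. The reason is that the whole first stage error might sit inside one kernel window. With many curves, however, the same error would have to sit inside a window of each of them. This paper asks for how many curves that can happen.

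The related literature treats one curve at a time. Fan, Hsu, Lieli and Zhang (2022) and Kennedy (2023) can do with less than (1.1) by assuming first stage rates inside the kernel window, and Semenova and Chernozhukov (2021) give conditions for series regression. Kennedy, Balakrishnan, Robins and Wasserman (2024) and Liu and Neykov (2026) derive minimax rates for one effect function when the nuisance functions are smooth. Closest to our lower bounds is the structure-agnostic model of Balakrishnan, Kennedy and Wasserman (2023), in which only the first stage errors are known. In that model Jin and Syrgkanis (2025) show that an error of order $\epsilon_p\epsilon_m\|w\|_\infty$ is unavoidable for one average effect with weight $w$. With a kernel weight this is the bias behind (1.1), so we claim no novelty for a single curve. We know of no earlier result on how many curves can suffer this bias together.

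We make three contributions, under bounded outcomes, overlap and a bound on the joint densities of the heterogeneity variables.

First, we show that the estimator of ZL, unchanged, behaves like its oracle version at every point of all but a few curves under conditions much weaker than (1.1). For disjoint variable sets and equal first stage errors with $\sqrt{Nh^\lambda}\epsilon_p\epsilon_m\to0$, the quantity $\kappa_N$ bounds the *number* of exceptions, up to logarithms.

Second, for Hölder smooth curves and an arbitrary list of variable sets of size $\lambda$, we prove a lower bound for all estimators in the structure-agnostic model. Whenever the bound exceeds the oracle rate, one bandwidth rule attains it up to logarithms and a constant factor in the number of exceptions. The rule needs neither that number nor the first stage errors.

Third, for disjoint sets we find the exact order of the $k$th largest risk, for $k$ up to $N$ and up to a quarter of the list. We do the same for deviations of the GATEs from the ATE under independence. An example shows that near independence of low order can leave no gain at all.

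Several tools are borrowed. The covering volume adapts the cost that defines the expectation threshold of Kahn and Kalai (2007) and Talagrand (2010). Passing to a well spread subfamily follows ideas of Alweiss, Lovett, Wu and Zhang (2021), and our moment computation follows Janson, Oleszkiewicz and Ruciński (2004). That a small set can be correlated with only few independent coordinates goes back to Talagrand (1996) and Chang (2002). The random signs in the lower bounds come from Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The bandwidth rule is the reversed Lepski rule of Liu and Gao (2019).

Section 2 sets up the problem and Section 3 states the results. Section 4 works through an example and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

We observe $N$ independent copies of $(Y,D,X)$, with outcome $Y$ and binary treatment $D$. The vector $X$ contains real covariates $X_1,\dots,X_J$ that are of interest for heterogeneity, and any number of further confounders. The researcher fixes a list $\mathcal S$ of subsets of $\{1,\dots,J\}$, each of size $\lambda$. With $Z_S=(X_j)_{j\in S}$ and potential outcomes $Y^0,Y^1$, the parameters are
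$$\tau_S(z)=\mathbb E[Y^1-Y^0\mid Z_S=z],\qquad \theta=\mathbb E[Y^1-Y^0].$$
We call each $\tau_S$ a curve. Both $J$ and $\mathcal S$ may grow arbitrarily with $N$, while $\lambda$ is fixed.

The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and on the fixed constants in the assumptions and estimators. They never depend on $N$, $J$, $\mathcal S$, $k$ or the first stage errors. We write $\asymp$ for equality up to such constants.

### 2.2 Parameter identification and first stage errors

Let $p(X)=\mathbb E[D\mid X]$ and $m_d(X)=\mathbb E[Y\mid X,D=d]$.

**Assumption 1 (Identification and boundedness).** $Y=Y^D$, $(Y^0,Y^1)\perp D\mid X$ and $|Y|\le1$. Further, $c_0\le p(X)\le1-c_0$ for a constant $c_0\in(0,1/4]$.

Then $\tau_S(z)=\mathbb E[\psi\mid Z_S=z]$ and $\theta=\mathbb E\psi$, where
$$\psi=\frac{D(Y-m_1(X))}{p(X)}-\frac{(1-D)(Y-m_0(X))}{1-p(X)}+m_1(X)-m_0(X).$$
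The estimated score $\hat\psi$ uses fitted functions $\hat p,\hat m_0,\hat m_1$.

**Assumption 2 (First stage).** $c_0\le\hat p\le1-c_0$ and $|\hat m_d|\le1$. For some $\epsilon_p,\epsilon_m\in(0,1]$,
$$\|\hat p-p\|_2\le\epsilon_p,\qquad \|\hat m_d-m_d\|_2\le\epsilon_m\quad(d=0,1).$$

Let $\epsilon_{\min}$ and $\epsilon_{\max}$ be the smaller and the larger of these two numbers, and put
$$\eta=\epsilon_p\epsilon_m,\qquad \ell=2+\lceil\log(1/\epsilon_{\max})\rceil,\qquad B(v)=\min\Big\{\frac{\eta}{v},\frac{\epsilon_{\min}}{\sqrt v}\Big\}.$$
With the fits held fixed, the conditional bias of the score is
$$b(X)=\mathbb E[\hat\psi-\psi\mid X]=(\hat p-p)\Big(\frac{\hat m_1-m_1}{\hat p}+\frac{\hat m_0-m_0}{1-\hat p}\Big).$$
The function $e(X)=\mathbb E[(\hat\psi-\psi)^2\mid X]$ is bounded and has mean at most $C\epsilon_{\max}^2$. Hence
$$\|b\|_1\le C\eta,\qquad \|b\|_2\le C\epsilon_{\min},\qquad \|e\|_2\le C\epsilon_{\max}. \tag{2.1}$$
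In particular, the mean bias over a group of probability $v$ is at most $CB(v)$.

### 2.3 The covering volume

If all heterogeneity variables were copies of one another, all curves would fail together. The next assumption excludes this.

**Assumption 3 (Non-degenerate covariates).** For a constant $\Lambda\ge2$:

(i) for every $n$, any $n$ of $X_1,\dots,X_J$ have a joint density bounded by $\Lambda^n$;

(ii) the density of each $Z_S$, $S\in\mathcal S$, is at least $1/\Lambda$ on $[0,1]^\lambda$.

Part (i) holds if the conditional density of each covariate given the others is at most $\Lambda$. Both parts hold for Gaussian covariates with bounded means and variances and a smallest covariance eigenvalue bounded away from zero. Strong common factors are therefore allowed.

**Definition 1 (Covering volume).** A family $\mathcal C$ of subsets of $\{1,\dots,J\}$ *covers* $S$ if $I\subseteq S$ for some $I\in\mathcal C$. The empty set may belong to $\mathcal C$. For $1\le k\le|\mathcal S|$ and $0<h\le1$,
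$$v_k(h)=\min\Big\{\sum_{I\in\mathcal C}h^{|I|}:\ \mathcal C\text{ covers at least }k\text{ members of }\mathcal S\Big\},\qquad \underline v_k(h)=v_k\Big(\frac{h}{\min(k,\ell)}\Big).$$

A first stage error placed in a window of width $h$ on the variables in $I$ occupies volume $h^{|I|}$. It affects every curve with $S\supseteq I$. Thus $v_k(h)$ is the least volume over which such errors must be spread to affect $k$ curves.

Always $h^\lambda\le v_k(h)\le\min(1,kh^\lambda)$ and $\ell^{-\lambda}v_k\le\underline v_k\le v_k$. Appendix B shows that
$$v_k(h)=\min(1,kh^\lambda)\quad\text{if the members of }\mathcal S\text{ are disjoint}, \tag{2.2}$$
$$v_k(h)\asymp\min_{0\le i\le\lambda}h^i\big\lceil k/J^{\lambda-i}\big\rceil\quad\text{if }\mathcal S\text{ consists of all sets of size }\lambda. \tag{2.3}$$

## 3 Main results

### 3.1 GATE estimation with a common bandwidth

#### 3.1.1 The estimator

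We begin with the estimator of ZL. The sample is split into a fixed number of folds, and the scores in each fold use fits from the other folds. Then
$$\hat\tau^{\rm ZL}_S(z)=\frac{\sum_iK((Z_{S,i}-z)/h)\,\hat\psi_i}{\sum_iK((Z_{S,i}-z)/h)}.$$
We take $K$ to be a product of bounded and integrable univariate kernels, which includes Gaussian kernels of any order. Let $\tilde\tau_S$ be the infeasible version with the true scores. Let $\mathcal Z_S$ be the set of points at which $h^{-\lambda}\mathbb EK((Z_S-z)/h)$ is at least some fixed positive constant.

#### 3.1.2 Asymptotic results

**Assumption 4 (Coupled convergence with exceptions).** $h\to0$, $Nh^\lambda\to\infty$, and for a sequence $k=k_N$,
$$\frac{\epsilon_{\max}}{\sqrt{\underline v_k(h)}}\to0,\qquad \frac{\sqrt{Nh^\lambda}\,\eta}{\underline v_k(h)}\to0.$$

For $k=1$ we have $\underline v_1(h)=h^\lambda$, and these are exactly the two first stage conditions of ZL.

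**Theorem 1.** *Suppose that Assumptions 1, 3(i) and 4 hold, and that in each fold the fits satisfy Assumption 2 with probability tending to one. Then there is a nonrandom set $\mathcal E\subseteq\mathcal S$ with at most $2k-2$ members such that*
$$\max_{S\in\mathcal S\setminus\mathcal E}\ \sup_{z\in\mathcal Z_S}\ \mathbb E\min\Big\{1,\sqrt{Nh^\lambda}\,\big|\hat\tau^{\rm ZL}_S(z)-\tilde\tau_S(z)\big|\Big\}\to0.$$

Outside $\mathcal E$, any pointwise normal approximation for the infeasible estimator therefore carries over to the feasible one. For a disjoint list, the second condition in Assumption 4 holds once $\sqrt{Nh^\lambda}\eta\to0$ and $\ell^\lambda\kappa_N/k\to0$. The number of exceptions then does not depend on the length of the list. The set $\mathcal E$ depends on the unknown distribution, so the theorem concerns the list as a whole and does not certify any particular curve.

### 3.2 Optimal GATE estimation

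#### 3.2.1 Proposed estimator

From now on the fits are fixed functions, for instance trained on an independent sample.

**Assumption 5 (Smoothness).** For constants $r,H>0$, each $\tau_S$, $S\in\mathcal S$, has Hölder norm of order $r$ at most $H$ on $[0,1]^\lambda$.

The oracle rate for one curve is $\rho_{\rm or}=N^{-r/(2r+\lambda)}$. Where the first stage error concentrates, a wider window is needed to dilute it. The following rule narrows the window only as far as the estimates remain compatible with Assumption 5. It uses a sufficiently large constant $C_0=C_0(r,H,\lambda,\Lambda,c_0)$.

> **Procedure 1.** Estimation of $\tau_S(z)$
>
> 1. Let $\mathcal H$ be the set of powers of two in $[N^{-1/(2r+\lambda)},1]$. For $h\in\mathcal H$, partition $[0,1]^\lambda$ into cubes of side $h$.
> 2. In the cube containing $z$, regress $\hat\psi$ on the polynomials in $Z_S$ of degree less than $r$. Let $\hat\tau_{S,h}(z)$ be the fitted value at $z$, truncated to $[-C_0,C_0]$, or zero if the regression is singular.
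> 3. Report $\hat\tau_{S,h}(z)$ for the smallest $h\in\mathcal H$ such that $|\hat\tau_{S,h}(z)-\hat\tau_{S,h'}(z)|\le C_0h'^{\,r}$ for all larger $h'\in\mathcal H$.

#### 3.2.2 Risk bounds

A *model* is a distribution together with fitted functions that satisfy Assumptions 1, 2, 3 and 5. An estimator may use the sample, the fitted functions and all the numbers in these assumptions.

**Definition 2 (Risks and rates).** The risk for curve $S$ is $R_S=\sup_{z\in[0,1]^\lambda}\mathbb E|\hat\tau_S(z)-\tau_S(z)|$. Further,
$$\rho_k=\sup_{0<h\le1}\min\{h^r,B(v_k(h))\},\qquad \bar\rho_k=\sup_{0<h\le1}\min\{h^r,B(\underline v_k(h))\}.$$

The two rates satisfy $\rho_k\le\bar\rho_k\le\ell^\lambda\rho_k$.

**Theorem 2.** *Let $\mathcal S$ be any list and $1\le k\le|\mathcal S|$.*

*(a) In every model, Procedure 1 has $R_S\le C(\rho_{\rm or}+\bar\rho_k)$ for all but at most $2k-2$ curves.*

*(b) For every $N$ and every estimator there is a model in which at least $k/3$ curves have $R_S\ge c\rho_k$. In this model $X_1,\dots,X_J$ are independent and uniform on $[0,1]$.*

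Procedure 1 does not involve $k$, so part (a) bounds the whole ordered sequence of its risks. Part (b) shows that the covering volume limits every method, including those that pool information across curves.

If $\epsilon_p=\epsilon_m$ and the list consists of all sets of size $\lambda$, then (2.3) gives
$$\rho_k\asymp\max_{0\le i\le\lambda}\Big(\frac{\eta}{\lceil k/J^{\lambda-i}\rceil}\Big)^{r/(r+i)}. \tag{3.1}$$
For large $J$ this is a staircase in $k$. It descends from $\eta^{r/(r+\lambda)}$ through plateaus at $\eta^{r/(r+\lambda-1)},\dots,\eta^{r/(r+1)}$ to $\eta$.

**Corollary 1.** *Let $\mathcal S$ consist of all sets of size $\lambda$. Let $\epsilon_p=\epsilon_m$, $\eta=N^{-\delta}$ and $J=\lceil N^{\delta_J}\rceil$ with $\delta,\delta_J>0$, and put*
$$\delta^*=\max\Big\{\frac{r}{2r+\lambda},\ \frac{r+\lambda}{2r+\lambda}-\lambda\delta_J\Big\}.$$
*If $\delta>\delta^*$, Assumption 4 holds with an undersmoothing bandwidth and $k=o(|\mathcal S|)$. If $\delta<\delta^*$, then for every estimator there are models in which a third of the curves have risk exceeding $\rho_{\rm or}$ by a positive power of $N$.*

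The threshold of ZL is $(r+\lambda)/(2r+\lambda)$, which rises towards one with $\lambda$. Once $J\ge N^{1/(2r+\lambda)}$, the threshold for most curves is $r/(2r+\lambda)$. It falls with $\lambda$ and is always below the value $1/2$ needed for the ATE.

### 3.3 Disjoint lists and joint estimation of GATE and ATE

For disjoint variable sets the logarithmic gap can be closed. We also consider $\tau_S-\theta$, the part of a curve that describes heterogeneity. We estimate it by subtracting $\hat\theta=N^{-1}\sum_i\hat\psi_i$ from the output of Procedure 1. Define
$$\omega_k(v)=\min\Big\{k,\ \frac{\sqrt v}{\epsilon_{\max}},\ \frac{\ell}{\log(1+\sqrt{\ell/v})}\Big\},\qquad \Phi_k(h)=\frac{\eta\,\omega_k(kh^\lambda)}{kh^\lambda},$$
and $\rho_k^*=\sup_{0<h\le1}\min\{h^r,\Phi_k(h)\}$.

**Theorem 3.** *Let the members of $\mathcal S$ be disjoint and $k\le\min(N,|\mathcal S|/4)$. The minimax value of the $k$th largest risk has the following order, and Procedure 1 attains it.*

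*(a) For $\tau_S$ over all models:* $\ \rho_{\rm or}+\eta+\rho_k^*$.

*(b) For $\tau_S-\theta$ over the models with mutually independent $Z_S$:* $\ \rho_{\rm or}+\rho_k^*$.

*(c) For $\tau_S$, when Assumption 3(i) is imposed only within unions of $q$ members of $\mathcal S$, for a fixed $q\ge2$:*
$$\rho_{\rm or}+\rho_k+\min\big\{\eta^{r/(r+\lambda)},\ \eta\,\epsilon_{\max}^{-2/q}\big\}.$$

The term $\eta$ is absent from part (b). At $h=N^{-1/(2r+\lambda)}$, the bound $\omega_k(v)\le\ell+\sqrt{\ell v}$ gives $\rho_k^*\le C\rho_{\rm or}$ whenever $k\ge\ell(\kappa_N+N\eta^2)$. In a long list of independent variables, the shape of most curves can therefore be estimated at the oracle rate even when their level cannot.

Part (c) shows that high-order dependence matters. If $\epsilon_p=\epsilon_m$ and $q\le1+r/\lambda$, its last term is the single-curve rate $\eta^{r/(r+\lambda)}$, so allowing exceptions gains nothing. The example in the proof has all $q$-fold joint densities as close to uniform as we wish. For $r=2$ and $\lambda=1$, near independence of all triples is of no help, while bounded densities for all quadruples are.

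## 4 Illustrative example

ZL study the effect of smoking on birth weight along mother's age and the number of prenatal care visits. Consider a stylised extension that estimates a surface for every pair out of $J\ge N^{1/6}$ continuous covariates. Take $r=2$, $\epsilon_p=\epsilon_m$ and $\eta=N^{-\delta}$. The oracle rate is $N^{-1/3}$, and (1.1) with an undersmoothing bandwidth requires $\delta>2/3$.

Table 1 follows from Theorem 2 and (2.3). With logarithmically more exceptions than listed, Procedure 1 attains the oracle rate on the remaining surfaces. With a number of smaller order, no estimator can guarantee it.

**Table 1: Surfaces that can miss the oracle rate**

| First stage exponent | Number of surfaces | Location of the worst error |
|---|---|---|
| $\delta>2/3$ | none | |
| $1/2<\delta<2/3$ | $N^{2/3-\delta}$ | one small square for each affected pair |
| $1/3<\delta<1/2$ | $JN^{1/2-\delta}$ | thin slabs in $N^{1/2-\delta}$ single covariates |
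| $\delta<1/3$ | order $J^2$ | the whole population |

At $\delta=1/2$ the count jumps from about $N^{1/6}$ to about $J$. Below this value the first stage error is large enough to distort one covariate, and with it every pair that contains that covariate. The affected fraction of the list still vanishes for all $\delta>1/3$.

## 5 Conclusion

The coupled convergence condition guards against a first stage whose error concentrates in one kernel window. When the heterogeneity variables are non-degenerate, the covering volume of the list determines how many curves such an error can reach.

Some questions remain. For overlapping sets our bounds differ by logarithms and by a constant factor in $k$, and we have not shown that the oracle term is necessary for every $k$. We have treated only continuous heterogeneity variables and bounded outcomes, and Procedure 1 takes the smoothness as known. Finally, the lower bounds concern what $L_2$ errors alone can guarantee. They do not rule out gains from sparsity or smoothness of the nuisance functions.

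## A Proof of Theorems

Interpolating between the first two bounds in (2.1) gives, for $n\ge2$,
$$\|b\|_{n/(n-1)}\le\|b\|_1^{1-2/n}\|b\|_2^{2/n}\le C\eta\,\epsilon_{\max}^{-2/n}. \tag{A.1}$$
For $n=\ell$ the right side is at most $C\eta$.

### A.1 Proof of Theorem 1

A *window of width $h$* on $S$ is a function $g_S=\prod_{j\in S}g_{S,j}(X_j)$ with $0\le g_{S,j}\le1$ and $\int g_{S,j}\le h$.

**Lemma 1.** *Let Assumptions 1 and 3(i) hold, fix $h_0\le1$ and put $v=\underline v_k(h_0)$. Every $\mathcal B\subseteq\mathcal S$ with $2k-1$ members has a subfamily $\mathcal G$ with at least $k$ members and the following property. For all $h\in[h_0,1]$, all windows $g_S$ of width $h$ and all fits satisfying Assumption 2, the function $\bar g=(|\mathcal G|h^\lambda)^{-1}\sum_{S\in\mathcal G}g_S$ obeys*
$$\mathbb E[\bar g\,|b|]\le CB(v),\qquad \mathbb E[\bar g\,e]\le C\epsilon_{\max}/\sqrt v.$$

*Proof.* Put $u=h_0/\min(k,\ell)$, so that $v=v_k(u)$. Start from $\mathcal B$. As long as some set $I$ is contained in more than $2ku^{|I|}/v$ of the remaining members, record $I$ and delete those members. Let $\mathcal G$ be what remains.

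At most $2k-1$ members are deleted, so the recorded sets have $\sum u^{|I|}<v$. By Definition 1 they cover fewer than $k$ members of $\mathcal S$. Hence $|\mathcal G|\ge k$, and every $I$ lies in at most $2ku^{|I|}/v$ members of $\mathcal G$.

Let $U$ be a union of at most $\ell$ members of $\mathcal G$. Then $|U|\le2\lambda\min(k,\ell)$. Sorting the members by $I=S\cap U$ gives
$$\sum_{S\in\mathcal G}h^{|S\setminus U|}\le\sum_{I\subseteq U}\frac{2ku^{|I|}}{v}h^{\lambda-|I|}=\frac{2kh^\lambda}{v}\Big(1+\frac uh\Big)^{|U|}\le\frac{C|\mathcal G|h^\lambda}{v}.$$
In a product of windows, keep one factor for each covariate and bound the others by one. Assumption 3(i) then yields
$$\mathbb E[g_{S_1}\cdots g_{S_n}]\le\Lambda^{\lambda n}\prod_{i=1}^nh^{|S_i\setminus(S_1\cup\dots\cup S_{i-1})|}.$$
For $n\le\ell$, sum successively over $S_n,\dots,S_2$ using the previous display, and then over $S_1$. This gives $\mathbb E\bar g^n\le C^nv^{1-n}$. Since $v\le1$, we have $\|\bar g\|_\ell\le C/v$ and $\|\bar g\|_2\le C/\sqrt v$. Hölder's inequality with (A.1) and (2.1) finishes the proof. ∎

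Take any $2k-1$ curves, let $\mathcal G$ be their subfamily for $h_0=h$, and pick points $z_S\in\mathcal Z_S$. The absolute kernel weight at $z_S$ and its square are both at most $Cg_S$ for a window $g_S$ of width $h$.

The denominator $(Nh^\lambda)^{-1}\sum_iK((Z_{S,i}-z_S)/h)$ has mean bounded away from zero and variance at most $C/(Nh^\lambda)$. It is therefore bounded away from zero with probability $1-o(1)$, uniformly in $S$ and $z_S$.

The numerator of $\sqrt{Nh^\lambda}(\hat\tau_S^{\rm ZL}-\tilde\tau_S)(z_S)$ is a sum over the folds of terms
$$A_S=(Nh^\lambda)^{-1/2}\sum_{i\in\text{fold}}K\big((Z_{S,i}-z_S)/h\big)(\hat\psi_i-\psi_i).$$
Condition on the other folds, on the event that Assumption 2 holds. Bounding the mean and the standard deviation gives
$$\mathbb E|A_S|\le C\sqrt{Nh^\lambda}\,h^{-\lambda}\mathbb E[g_S|b|]+C\big(h^{-\lambda}\mathbb E[g_Se]\big)^{1/2}.$$
By Lemma 1 and Jensen's inequality, the average over $\mathcal G$ is at most
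$$C\sqrt{Nh^\lambda}\,\eta/v+C(\epsilon_{\max}/\sqrt v)^{1/2}=o(1).$$

The family $\mathcal G$ depends on neither the fits nor the points. So the average over $\mathcal G$ of the suprema in Theorem 1 is at most some $\alpha_N\to0$, which is the same for all choices of the $2k-1$ curves. Consequently at most $2k-2$ curves have a supremum above $\alpha_N$. *q.e.d.*

### A.2 Proof of Theorem 2

#### Upper bound

Let $Q$ be the cube of side $h$ containing $z$. Let $\mathbf u$ be the vector of monomials of degree less than $r$, in coordinates that map $Q$ to the unit cube. By the density bounds for $Z_S$, the matrix $\Gamma=h^{-\lambda}\mathbb E[1_Q\mathbf u\mathbf u']$ has eigenvalues in $[c,C]$. The weight
$$K_{S,h,z}=h^{-\lambda}1_Q(Z_S)\,\mathbf u(z)'\Gamma^{-1}\mathbf u(Z_S)$$
is bounded in absolute value by $Ch^{-\lambda}1_Q(Z_S)$ and reproduces polynomials of degree less than $r$. Hence, for a constant $C_1$,
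$$\mathbb EK_{S,h,z}=1,\qquad |\mathbb E[K_{S,h,z}\psi]-\tau_S(z)|\le C_1h^r,\qquad |\mathbb E[K_{S,h,z}\hat\psi]|\le C_1.$$
Take $C_0\ge2(C_1+2)$.

The noise $\nu_h=\hat\tau_{S,h}(z)-\mathbb E[K_{S,h,z}\hat\psi]$ satisfies $\mathbb E\nu_h^2\le C/(Nh^\lambda)$. Indeed, the sample versions of $\Gamma$ and $h^{-\lambda}\mathbb E[1_Q\mathbf u\hat\psi]$ have entries with variance at most $C/(Nh^\lambda)$. When the sample matrix is within $c/2$ of $\Gamma$, $|\nu_h|$ is at most a constant times the errors of these entries. The opposite event has probability at most $C/(Nh^\lambda)$ by Chebyshev's inequality, and $\nu_h$ is bounded.

Write $\beta_{S,h}=\sup_z|\mathbb E[K_{S,h,z}b]|$.

**Lemma 2.** *Let $\Phi\ge0$ be a function on $(0,1]$ and $\rho=\rho_{\rm or}+\sup_h\min\{h^r,\Phi(h)\}$. Suppose that for each $h_0\in\mathcal H$ the family $\mathcal B$ has a nonempty subfamily on which the average of $\beta_{S,h}$ is at most $C\Phi(h_0)$ for all $h\ge h_0$ in $\mathcal H$. Then some $S\in\mathcal B$ has $R_S\le C\rho$. The same holds for $\tau_S-\theta$, with $K_{S,h,z}-1$ in place of $K_{S,h,z}$ in $\beta_{S,h}$.*

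*Proof.* Let $h_0$ be the smallest power of two with $h_0^r\ge A\rho$, where $A>1$ is a large constant. If $h_0>1$, the claim follows from the boundedness of the estimator. Otherwise $h_0\in\mathcal H$, and $\Phi(h_0)\le\rho$ because $h_0^r>\rho$.

On the subfamily, the average of $\sum_{h\ge h_0}\beta_{S,h}/h^r$ is at most $C\rho/h_0^r\le1$. So some member has $\beta_{S,h}\le h^r$ for all $h\ge h_0$. Fix this member and a point $z$.

Let $h_1$ be twice the largest $h\ge h_0$ with $|\nu_h|>h^r$, or $h_1=h_0$ if there is none. For $h\ge h_1$ we have $|\hat\tau_{S,h}(z)-\tau_S(z)|\le(C_1+2)h^r$. If $h_1\le1$, then $h_1$ passes the test in step 3. The selected bandwidth is then at most $h_1$, and the reported value is within $C_0h_1^r$ of $\hat\tau_{S,h_1}(z)$. Its error is thus at most $Ch_1^r$, which also holds if $h_1=2$. Finally,
$$\mathbb Eh_1^r\le h_0^r+\sum_{h\ge h_0}(2h)^r\frac{C}{Nh^{2r+\lambda}}\le Ch_0^r.$$

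For $\tau_S-\theta$, apply the argument to $\hat\tau_{S,h}-\hat\theta$. Step 3 is unaffected by the subtraction, and $\hat\theta$ has bias $\mathbb Eb$ and variance at most $C/N$. ∎

Indicators of cubes of side $h$ are windows of width $h$. By Lemma 1, every family of $2k-1$ curves satisfies the hypothesis of Lemma 2 with $\Phi(h)=B(\underline v_k(h))$. This proves part (a).

#### Lower bound

**Lemma 3.** *Let $X'$ be a random vector containing $X_1,\dots,X_J$. Let $F=F(X')\in[0,1]$ have mean at most $v$, and let $0\le a\le\frac14\min\{1,B(v)\}$. After adding two confounders to $X'$, there are a law $P_0$ and finitely many laws $P_\xi$ such that:*

1. *all satisfy Assumptions 1 and 2 with $\hat p=1/2$ and $\hat m_0=\hat m_1=0$;*
2. *$\mathbb E[Y^1-Y^0\mid X']$ equals zero under $P_0$ and $aF$ under each $P_\xi$;*
3. *$P_0^N$ is within total variation $0.1$ of the average of the $P_\xi^N$.*

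*Proof.* Add $V$, uniform on $\{1,\dots,5N^2\}$, and a fair sign $\zeta$, independent of each other and of $X'$. Potential outcomes take values $\pm1$ and are independent of $D$ given $X$. Under $P_0$ the nuisance functions equal the fits. Put
$$w=\tfrac12\min(1,\epsilon_p/\sqrt v)\sqrt F,\qquad u=\tfrac s2\min(1,\epsilon_m/\sqrt v)\sqrt F.$$
Since $uw=\frac s4\min\{1,B(v)\}F$, we can choose $s\in[0,1]$ with $uw=aF$. For $\xi\in\{\pm1\}^{5N^2}$, let $\sigma=\xi_V\zeta$ and define $P_\xi$ by
$$p=(1+\sigma w)/2,\qquad m_1=u(w-\sigma),\qquad m_0=0.$$
Property 1 follows from $|p-1/2|=w/2$ and $|m_1|\le3u/2$. Property 2 holds because $\sigma$ is a fair sign independent of $X'$.

Both $p-1/2$ and $pm_1=-\sigma u(1-w^2)/2$ are odd in $\sigma$. So the conditional law of $(D,Y)$, averaged over $\sigma$, is the one under $P_0$. If the observed values of $V$ are distinct and $\xi$ is uniform, the $N$ signs $\sigma$ are independent and fair given the covariates. A tie has probability at most $0.1$, which proves property 3. ∎

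*Counting the errors.* Let $z_0=(1/2,\dots,1/2)$. Suppose that under the $P_\xi$ we have $\tau_S(z_0)\ge2\Delta$ for all $S$ in a family $\mathcal K$. For each such $S$, the probabilities of an error of at least $\Delta$ at $z_0$ under $P_0$ and under the mixture sum to at least $0.9$. Under one of the individual laws, this probability therefore averages at least $0.45$ over $\mathcal K$. It must then be at least $0.1$ for a third of $\mathcal K$, and those curves have $R_S\ge\Delta/10$. The same argument applies to $\tau_S-\theta$.

*Choice of $F$.* Let $X_1,\dots,X_J$ be independent and uniform. Fix $h$ and let $\mathcal C$ attain $v_k(h)$. Its members have size at most $\lambda$. Replacing all members that contain a set $A$ by $A$ itself cannot uncover any curve, so optimality gives
$$\sum_{I\in\mathcal C,\ I\supseteq A}h^{|I|}\le h^{|A|}.$$
Sorting by $A=I\cap U$, we obtain $\sum_{I\in\mathcal C}h^{|I\setminus U|}\le2^{|U|}$ for every set $U$.

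Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $[-1/4,1/4]$, with $\varphi(0)=1$. Define
$$T=\sum_{I\in\mathcal C}\prod_{j\in I}\varphi\Big(\frac{X_j-1/2}{h}\Big),\qquad F=1-\exp(-T).$$
Then $\mathbb EF\le\mathbb ET\le v_k(h)$, and $\mathbb E[F\mid Z_S=z_0]\ge1/2$ for each covered $S$.

It remains to check the smoothness of all curves, covered or not. Let $T^*$ count the $I\in\mathcal C$ with $|X_j-1/2|\le h/4$ for all $j\in I$. Summing successively, as in Lemma 1,
$$\mathbb E[(T^*)^n\mid Z_S=z]\le\sum_{I_1,\dots,I_n\in\mathcal C}h^{|(I_1\cup\dots\cup I_n)\setminus S|}\le2^{\lambda n^2}.$$
By the chain rule, derivatives of $F$ of order $n\le\lceil r\rceil$ in $Z_S$ are bounded by $Ch^{-n}(1+T^*)^n$. By independence we may differentiate under the expectation, so those of $\mathbb E[F\mid Z_S=z]$ are bounded by $Ch^{-n}$. Its Hölder norm is thus at most $Ch^{-r}$.

Lemma 3 with $a=c\min\{h^r,B(v_k(h))\}$ now produces models, and the counting argument applies with $\Delta=a/4$. Optimising over $h$ proves part (b). *q.e.d.*

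### A.3 Proof of Theorem 3

Throughout, $v=kh^\lambda$. The function $\Phi_k$ is nonincreasing, because $x^2/\log(1+x)$ is increasing.

#### Upper bounds

We verify the hypothesis of Lemma 2 for any $k$ curves, using all of them as the subfamily.

Suppose that a random variable $U$ satisfies $\log\mathbb E\exp(tU)\le Av(\exp(t)-1-t)$ for all $t\ge0$ and a constant $A$. Choose $t=\log(1+\sqrt{\ell/v})$, for which the right side is at most $A\ell/2$, and put $y=(A+2)\ell/t$. Since $x^2\le\exp(x)$ for $x\ge0$,
$$\mathbb E(U-y)_+^2\le t^{-2}\,\mathbb E\exp(t(U-y))\le t^{-2}\exp(-2\ell)\le\epsilon_{\max}^2/t^2.$$
By (2.1),
$$\mathbb E[|b|U_+]\le y\|b\|_1+\|b\|_2\|(U-y)_+\|_2\le\frac{C\eta\ell}{\log(1+\sqrt{\ell/v})}. \tag{A.2}$$

*Part (a).* Pick a cube of side $h$ for each curve, and let $T$ count the curves whose $Z_S$ falls in its cube. For suitable cubes, the average of $\beta_{S,h}$ is at most $C\mathbb E[|b|T]/v$. Expanding the product and using Assumption 3(i) gives
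$$\log\mathbb E\exp(tT)\le\Lambda^\lambda v(\exp(t)-1).$$
So (A.2) applies to $U=T-\Lambda^\lambda v$, and $\mathbb E[|b|T]\le C\eta v+\mathbb E[|b|U_+]$.

Further, $T\le k$ gives $\mathbb E[|b|T]\le C\eta k$. For $v\le1$, $\mathbb ET^2\le Cv$ gives $\mathbb E[|b|T]\le C\epsilon_{\min}\sqrt v$. For $v>1$, the third term of $\omega_k$ is at most $\ell+\sqrt{\ell v}\le C\sqrt v/\epsilon_{\max}$, so the second term can be ignored. The average is therefore at most $C(\eta+\Phi_k(h))$.

*Part (b).* The relevant average is at most $C\sup\mathbb E[bU]/v$. Here $U=c\sum_S\pm h^\lambda(K_{S,h,z_S}-1)$, and the supremum runs over signs and points. The summands are independent, centred and bounded by one, and their variances add up to at most $Cv$. Bennett's bound on the moment generating function lets us apply (A.2) to $U$ and $-U$. Together with $|U|\le k$ and $\|U\|_2\le C\sqrt v$, this bounds the average by $C\Phi_k(h)$.

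*Part (c).* With $T$ as in part (a),
$$\mathbb E[T^q1\{T\ge2q\}]\le2^q\,\mathbb E[T(T-1)\cdots(T-q+1)]\le(Cv)^q.$$
By (A.1), the event $T\ge2q$ contributes at most $Cv\eta\epsilon_{\max}^{-2/q}$ to $\mathbb E[|b|T]$. Since $P(T\ge1)\le Cv$, its complement contributes at most $C\min(\eta,\epsilon_{\min}\sqrt v)$. Each $\beta_{S,h}$ is also at most $C\eta h^{-\lambda}$. The average is thus at most
$$CB(v_k(h))+C\min\{\eta h^{-\lambda},\ \eta\epsilon_{\max}^{-2/q}\}.$$

All three bounds are nonincreasing in $h$, so Lemma 2 gives the stated rates.

#### Lower bounds

By (2.2), $\rho_{3k}\ge\rho_k/3\ge\eta/3$. Theorem 2(b) therefore supplies the term $\eta$ in (a) and the term $\rho_k$ in (c).

For the other terms, let $\varphi_h(z)=\prod_j\varphi((z_j-1/2)/h)$ and $\pi=\int\varphi_h$. Then $\pi\asymp h^\lambda$ and $\pi\le h^\lambda/2$. Except in the construction for (c), $X_1,\dots,X_J$ are independent and uniform.

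*The term $\rho_k^*$.* Fix $h$. For a small constant $c_1$, put
$$n=\big\lceil\min\{k,\ c_1\ell/\log(3+\ell/v)\}\big\rceil,\qquad s=\lceil3k/n\rceil.$$
Then $3k\le ns\le4k$. Select $n$ groups of $s$ curves. For each selected curve, add to $X'$ a Bernoulli confounder $\chi_S$ with conditional mean $\varphi_h(Z_S)$, independently across curves. The group totals $T_1,\dots,T_n$ are independent binomial variables with mean $\mu=s\pi\asymp v/n$.

There is a function $G$ such that
$$0\le G\le M:=2\max(1,1/\mu),\qquad \mathbb EG(T_1)=1,\qquad \mathrm{Cov}(G(T_1),T_1)\ge c\max(1,\sqrt\mu).$$
For $\mu\le1/2$, take $1\{T_1\ge1\}/P(T_1\ge1)$, whose covariance with $T_1$ is at least $1-\mu$. For $\mu>1/2$, take $1+\frac12(\mathrm{sgn}(T_1-\mu)-\mathbb E\,\mathrm{sgn}(T_1-\mu))$. Its covariance is $\frac12\mathbb E|T_1-\mu|$. This is at least $c\sqrt\mu$ by Hölder's inequality, since the second and fourth central moments have orders $\mu$ and $\mu^2$.

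Let $F=M^{-n}\prod_iG(T_i)$, which has mean $M^{-n}$. By symmetry within groups, each selected curve has
$$\mathbb E[F\mid Z_S]=M^{-n}\big(1+t(\varphi_h(Z_S)-\pi)\big),\qquad t=\frac{\mathrm{Cov}(G(T_1),T_1)}{\mu(1-\pi)}\ge\frac{c\max(n,\sqrt{nv})}{v}.$$
The other curves are constant. In Lemma 3, take $a$ as large as that lemma and Assumption 5 allow. Then $\theta\ge0$, and on all selected curves
$$\tau_S(z_0)-\theta\ge c\min\big\{h^r,\ tM^{-n},\ t\epsilon_{\min}M^{-n/2},\ t\eta\big\}. \tag{A.3}$$

Treating $v\le\ell$ and $v>\ell$ separately shows that
$$\max(n,\sqrt{nv})\ge c\min\big\{k,\ \ell/\log(1+\sqrt{\ell/v})\big\},$$
so $t\eta\ge c\Phi_k(h)$. For the two middle terms in (A.3) there are three cases.

- If $n\ge2$, then $n\le2c_1\ell/\log(3+\ell/v)\le\ell$ and $\log M\le C\log(3+\ell/v)$. For small $c_1$ we get $M^{-n}\ge\exp(-\ell)\ge c\epsilon_{\max}^2$. Both terms are at least $ct\eta$.
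- If $n=1$ and $v\ge1$, then $M\le C$ and the same conclusion holds.
- If $n=1$ and $v<1$, then $M\le C/v$ and $t\ge c/v$. The terms are at least $c$ and $c\epsilon_{\min}/\sqrt v\ge c\Phi_k(h)$, respectively.

So (A.3) is at least $c\min\{h^r,\Phi_k(h)\}$ on at least $3k$ curves. Counting the errors and optimising over $h$ gives the term $\rho_k^*$ in (a) and (b).

*The last term in (c).* Let $h=\eta^{1/(r+\lambda)}$ and $t=\min(h^{-\lambda},\epsilon_{\max}^{-2/q})\ge1$. Let $F$ be a Bernoulli confounder with mean $\alpha=c_2\epsilon_{\max}^2$, where $c_2$ is small. Given $F$, let the $Z_S$ be independent on $[0,1]^\lambda$ with density
$$f_1=1+t(\varphi_h-\pi)\ \text{ if }F=1,\qquad f_0=1-\frac{\alpha t}{1-\alpha}(\varphi_h-\pi)\ \text{ if }F=0.$$
These are densities because $t\pi\le1/2$ and $\alpha t\le c_2$. Each $Z_S$ is marginally uniform. Since $\alpha(1+t)^q\le2^qc_2$, the joint density of any $q$ of them differs from one by at most $Cc_2$.

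By Bayes' rule, $\mathbb E[F\mid Z_S]=\alpha f_1(Z_S)$. This is at least $\alpha t/2$ at $z_0$ and has Hölder norm at most $C\alpha th^{-r}$. Lemma 3, with $\epsilon_{\max}^2$ as the bound on $\mathbb EF$, allows any $a\le\epsilon_{\min}/(4\epsilon_{\max})$. We can therefore make $\tau_S(z_0)\ge c\min(h^r,\eta t)$ on every curve, which is the required term.

*The term $\rho_{\rm or}$.* Let $h=N^{-1/(2r+\lambda)}$ and $a=c_3h^r$ with $c_3$ small. Let $\phi:\mathbb R^\lambda\to[-1,1]$ be smooth and supported in $[-1/2,1/2]^\lambda$, with integral zero and $\phi(0)=1$.

Select $3k$ curves and attach to each, independently, an unobserved variable $\chi_S$. It is zero unless $Z_S$ lies in the cube of side $h$ centred at $z_0$. In that cube it is a sign with mean $\phi((Z_S-z_0)/h)$. The $\chi_S$ are independent and symmetric.

For a sign vector $\xi$, add an observed confounder $V\in\{\pm1\}$ with conditional mean $\frac12\sin(a\sum_S\xi_S\chi_S)$. Set $Y^1=V$, $Y^0=0$ and $p=1/2$, and let the first stage be exact. It does not depend on $\xi$. Then $\theta=0$, the unselected curves vanish, and the addition formula for the sine gives
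$$\tau_S(z)=\tfrac12\,\xi_S\sin(a)\,\phi\Big(\frac{z-z_0}{h}\Big)\big(1-h^\lambda(1-\cos a)\big)^{3k-1}.$$
Since $k\le N$, the last factor lies in $[1/2,1]$. Assumption 5 holds for small $c_3$.

Changing one sign $\xi_S$ changes the law of the sample by a Kullback–Leibler divergence of at most $CNa^2h^\lambda=Cc_3^2$, even if the $\chi_S$ are revealed. By Pinsker's inequality the total variation is at most $0.1$. Averaged over $\xi$ and the selected curves, the probability that the estimate at $z_0$ does not have sign $\xi_S$ is thus at least $0.45$. As in the counting argument, for some $\xi$ at least $k$ curves have risk at least $c\rho_{\rm or}$. *q.e.d.*

## B Details on the covering volumes

*Formula (2.2).* In a disjoint list a nonempty set covers at most one member, and then costs at least $h^\lambda$. The empty set covers all members at cost one.

*Formula (2.3).* A set of size $i$ covers at most $J^{\lambda-i}$ members. In any cover of $k$ members, the sets of some one size $i$ cover at least $k/(\lambda+1)$. This gives the lower bound.

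For the upper bound, fix $i$ and note that $|\mathcal S|\ge(J/\lambda)^\lambda$. If $k>|\mathcal S|/2$, use all sets of size $i$, of which there are at most $Ck/J^{\lambda-i}$. Otherwise draw $n=\lceil2kJ^i/|\mathcal S|\rceil$ such sets independently and uniformly. Each draw covers a given member with probability at least $J^{-i}$. The expected number of covered members is at least $\frac12|\mathcal S|\min(1,nJ^{-i})\ge k$, so some draw is a cover of the required cost.

*Formula (3.1).* If $\epsilon_p=\epsilon_m$, then $\min\{h^r,B(v)\}=\min\{h^r,\eta/v\}$ for $h\le1$. Insert (2.3) and optimise over $h$ for each $i$.

*Corollary 1.* If $\delta>\delta^*$, take $h=N^{-1/(2r+\lambda)}/\log N$ and $k=\lceil|\mathcal S|/\log N\rceil$. By (2.3), $\underline v_k(h)\ge N^{-o(1)}\min\{1,(Jh)^\lambda\}$. Hence
$$\sqrt{Nh^\lambda}\,\eta/\underline v_k(h)\le N^{\delta^*-\delta+o(1)}\to0.$$
The other condition in Assumption 4 follows because $\epsilon_{\max}^2=\eta$ and $Nh^\lambda\to\infty$.

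If $\delta<\delta^*$, apply Theorem 2(b) with $k=|\mathcal S|$. Since $v_k(h)\le\min\{1,(Jh)^\lambda\}$, we have $\rho_k\ge\max\{\eta,(\eta/J^\lambda)^{r/(r+\lambda)}\}$. This exceeds $\rho_{\rm or}$ by a positive power of $N$.
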